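# The Noise-Transmission Burden of Nonlinear Bottlenecks: How Amplification Replaces Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang et al. (2026) showed that a linear input bottleneck of rank $r<d$ forces a denoising error of at least $\sigma^2(d-r)$ on noise prediction. We determine the floor when the encoder is nonlinear. Suppose that a network has a bottleneck of width $r$ and that its Jacobian has mean spectral norm at most $L$. We prove that the optimal risk of such networks is the value of a convex problem, up to a factor $1+O(r^{-1/2})$ in $L$. In that problem the bottleneck is replaced by a constraint on the nuclear norm of the Jacobian. The result holds for all data with a finite second moment, at every noise level, and under every output preconditioning. For noise prediction at high noise, the floor is $\sigma^2(d-Lr)_+^2/d$, up to a change of two in $r$. Previously only a lower bound was known. For an unrestricted decoder and an encoder with $N$ affine pieces, we also determine the high-noise floor, up to a factor $d^3$ in $N$ and an exponentially small error. The linear floor is the case $N=1$.

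## 1 Introduction

How much noise can pass through $r$ coordinates if the network may compute before it compresses? Kang et al. (2026, Theorem 1) answer this question for a linear encoder: the noise in $d-r$ directions is lost, whatever the decoder does. Their result helps explain why noise prediction fails behind the narrow patch embedding of JiT (Li and He, 2025). Its proof needs a fixed discarded subspace, so it does not apply to a nonlinear embedding or to a narrow hidden layer.

Later work leaves the nonlinear floor undetermined. Kim (2026) also treats linear compression and remarks that the argument does not cover nonlinear compression. Endo and Kobayashi (2027) obtain a lower bound for nonlinear bottlenecks by applying Stein's identity to the trace of the Jacobian. At unit amplification and high noise, their bound is $(d-r)^2/d$, which is well below $d-r$. Is this gap an artifact of the proof, or can nonlinear encoders transmit more noise? Appendix B discusses earlier work and the sources of our techniques.

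We show that nonlinear encoders can transmit more. A nonlinear network may choose different retained directions at nearby inputs, and it can compensate for the directions it drops by amplifying those it keeps. This leads to three results.

1. **A nonlinear bottleneck is equivalent to a nuclear-norm budget.** Theorem 1 gives nearly matching upper and lower bounds on the optimal risk for every data distribution, noise level, and skip coefficient. Finite ReLU networks approach the upper bound. Corollary 2 gives the high-noise floor up to two coordinates of width.

2. **The posterior covariance determines the amplification that removes the floor.** Corollary 3 identifies the threshold at which the Bayes risk can be approached. For noise prediction, it is strictly above the threshold of the trace bound whenever the noisy data law is not log-concave. Corollary 4 evaluates the convex problem for Gaussian data.

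3. **With an unrestricted decoder, the number of encoder pieces determines the floor.** Theorem 5 extends the linear floor to piecewise affine encoders and gives a nearly matching construction. Lowering that floor by a constant fraction of $d$ requires $\Omega(d)$ ReLU units before the bottleneck.

## 2 Problem setup

We use the model of Kang et al. (2026) at a fixed time and omit the time index. The clean image $X\in\mathbb R^d$ has a finite second moment, and

$$Y=X+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_d)\text{ independent of }X,\qquad\sigma>0.$$

Write $\mu$ for the law of $Y$ and $T=\operatorname{tr}\operatorname{Cov}(X)$. Every prediction target and output preconditioning in that model induces a clean-image estimate $cY+F(Y)$. Here $c$ is their converted skip coefficient $\tilde c_{\rm skip}$, and $F$ is the learned branch, including its input and output scales. The denoising risk is

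$$\mathcal L(F)=\mathbb E|cY+F(Y)-X|^2 .$$

| Parameterization | Skip $c$ | Learned branch $F(y)$ |
|---|---|---|
| Image prediction | $0$ | $f_X(y)$ |
| Noise prediction | $1$ | $-\sigma f_\varepsilon(y)$ |
| EDM (Karras et al., 2022) | $\sigma_{\rm data}^2/(\sigma^2+\sigma_{\rm data}^2)$ | $c_{\rm out}f_{\rm EDM}(c_{\rm in}y)$ |

For noise prediction, $\mathcal L(F)/\sigma^2$ is the sampled-noise risk. The optimal branch is $g^*(y)=\mathbb E[X\mid Y=y]-cy$, and

$$\mathcal L(F)=\mathcal L^*+\mathbb E|F(Y)-g^*(Y)|^2, \tag{1}$$

where $\mathcal L^*$ is the Bayes risk. The map $g^*$ is smooth, and the second-order Tweedie formula (Efron, 2011) gives its Jacobian:

$$\nabla g^*(y)=J(y)-cI,\qquad J(y):=\operatorname{Cov}(X\mid Y=y)/\sigma^2 .$$

A *bottleneck network of width $r$*, with $1\le r<d$, is a composition $F=f\circ A$ of locally Lipschitz maps $A:\mathbb R^d\to\mathbb R^r$ and $f:\mathbb R^r\to\mathbb R^d$. It is a *ReLU bottleneck network* if $A$ and $f$ are finite ReLU networks. For $1\le p<\infty$, the *amplification* of $F$ is

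$$G_p(F)=\big(\mathbb E\|\nabla F(Y)\|^p\big)^{1/p},$$

where $\|\cdot\|$ is the spectral norm. The case $p=1$ is the quantity used by Endo and Kobayashi (2027). Larger $p$ penalizes rare large slopes more heavily. The orthogonal projection that attains the linear floor at high noise has amplification one.

Width alone imposes no floor on nonlinear encoders, so a second resource must be limited. We ask what the floor is under a bound on amplification, how much amplification removes it, and what remains if only the encoder's complexity is bounded.

## 3 Theory

### 3.1 Nonlinear bottlenecks impose a nuclear-norm budget

> *Width $r$ and amplification $L$ provide a total slope of $Lr$, which the network can divide among all $d$ directions, with at most $L$ in each.*

Let $\|M\|_*$ be the sum of the singular values of $M$, and define

$$\|M\|_{[r]}=\max\{\|M\|,\ \|M\|_*/r\},\qquad G_{p,r}(g)=\big(\mathbb E\|\nabla g(Y)\|_{[r]}^p\big)^{1/p}.$$

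We compare two optimal risks:

$$\mathcal R_r(L)=\inf\{\mathcal L(F):F\text{ a bottleneck network of width }r,\ G_p(F)\le L\},$$

$$\mathcal C_r(L)=\inf\{\mathcal L(g):g:\mathbb R^d\to\mathbb R^d\text{ locally Lipschitz},\ G_{p,r}(g)\le L\}.$$

The second problem has no bottleneck. It minimizes a quadratic function over a convex set.

**Theorem 1 (Optimal denoising under a nonlinear bottleneck).** *Let $p\ge1$ and $2p<r<d$, and set*

$$\kappa=\frac{r+\sqrt{pr}}{r-2p}.$$

*For every data distribution with a finite second moment and all $\sigma>0$, $c\in\mathbb R$, and $L>0$,*

$$\mathcal C_r(L)\ \le\ \mathcal R_r(L)\ \le\ \mathcal C_r(L/\kappa).$$

*The upper bound holds even if only ReLU bottleneck networks are allowed.*

The factor $\kappa$ does not depend on $d$, the data, or the noise level. It tends to one whenever $p/r\to0$. At JiT's whole-image bottleneck width $r=256\cdot128$, with $p=1$, we have $\kappa<1.006$.

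The lower bound follows because $\|M\|_{[r]}=\|M\|$ when $M$ has rank at most $r$. The upper bound requires a construction. We first add small oscillations to a given map, so that its Jacobian has low rank at most inputs. We then factor the result through $\mathbb R^r$ at an arbitrarily small cost in error and amplification.

For a multiple of the identity, the construction loses only $2p$ coordinates.

**Corollary 2 (High-noise denoising error under a nonlinear bottleneck).** *Under the assumptions of Theorem 1, at every noise level,*

$$\frac{\sigma^2}{d}\big(|c|d-Lr\big)_+^2\ \le\ \mathcal R_r(L)\ \le\ \frac{\sigma^2}{d}\big(|c|d-L(r-2p)\big)_+^2+(1+|c|)^2\,T .$$

For $c=1$, the left inequality follows from Endo and Kobayashi (2027). The right inequality shows that, for $p=1$, their bound is attained at high noise with two additional coordinates.

As an example, take noise prediction with $r/d=1/6$ and large $r$. A linear encoder loses the fraction $5/6$ of the noise at high noise. The best nonlinear encoder with the same unit amplification loses about $25/36$. An amplification slightly above $6$ removes the quadratic growth in $\sigma$.

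### 3.2 The posterior covariance determines the amplification that removes the floor

> *The burden on the learned branch is the distance from the normalized posterior covariance to $cI$, measured in the norm $\|\cdot\|_{[r]}$.*

Define

$$L_c=\big(\mathbb E\|J(Y)-cI\|_{[r]}^p\big)^{1/p}.$$

This is finite because $\operatorname{tr}J(Y)\le\mathbb E[|\varepsilon|^2\mid Y]$.

**Corollary 3 (Amplification required for the Bayes risk).** *Under the assumptions of Theorem 1, $\mathcal R_r(L)>\mathcal L^*$ if $L<L_c$, and $\mathcal R_r(L)=\mathcal L^*$ if $L\ge\kappa L_c$.*

For $p=1$, let $\nu(c)=\mathbb E\sum_j|\lambda_j(J(Y))-c|$, where $\lambda_j$ denotes an eigenvalue. Then

$$\nu(c)/r\ \le\ L_c\ \le\ \nu(c)/r+\mathbb E\|J(Y)-cI\|.$$

Image prediction has $\nu(0)=\mathcal L^*/\sigma^2$, whereas noise prediction has $\nu(1)\ge d-\mathcal L^*/\sigma^2$. The skip that minimizes $\nu$ is a median of the pooled eigenvalues of $J(Y)$. In particular, image prediction minimizes $\nu$ at every noise level if the data lie in an affine subspace of dimension at most $d/2$.

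Corollary 3 also gives a floor where the trace bound gives none. For noise prediction, that bound shows excess risk only when $Lr<\mathbb E\operatorname{tr}(I-J(Y))$. Corollary 3 shows it whenever $Lr<\mathbb E\|I-J(Y)\|_*$. The Hessian of the log-density of $Y$ is $(J-I)/\sigma^2$, so the second threshold is strictly larger unless $\mu$ is log-concave.

**Corollary 4 (Gaussian data at every noise level).** *Let $X$ be Gaussian with covariance eigenvalues $\lambda_j$, and put $b_j=|\lambda_j/(\lambda_j+\sigma^2)-c|$. The function in Theorem 1 is then*

$$\mathcal C_r(L)=\mathcal L^*+\min\Big\{\sum_{j=1}^d(\lambda_j+\sigma^2)(b_j-x_j)^2:\ 0\le x_j\le L,\ \sum_{j=1}^dx_j\le Lr\Big\}.$$

### 3.3 The number of encoder pieces determines the floor for unrestricted decoders

> *The linear floor persists, up to $o(d)$, for every encoder with $e^{o(d)}$ affine pieces.*

We now remove the bound on amplification and allow every measurable decoder, as Kang et al. do. An encoder has *$N$ pieces* if

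$$A(y)=A_{S(y)}y+b_{S(y)},\qquad A_s\in\mathbb R^{r\times d},\quad b_s\in\mathbb R^r,$$

for a measurable selector $S:\mathbb R^d\to\{1,\dots,N\}$. Continuity is not required. This class includes routed linear experts, and it includes ReLU encoders with $U$ hidden units, for which $N\le2^U$. Let $\mathcal P_r(N)$ be the infimum of $\mathcal L(f\circ A)$ over these encoders and all measurable $f$.

For $H\ge0$, let $\varphi(H)$ be the solution $\varphi\in(0,d-r]$ of

$$\frac r2\log\frac r{d-\varphi}+\frac{d-r}2\log\frac{d-r}{\varphi}=H. \tag{2}$$

The left side decreases strictly from $\infty$ to $0$ on this interval. Thus $\varphi$ is well defined and continuous, with $\varphi(0)=d-r$.

**Theorem 5 (Optimal denoising with $N$ encoder pieces).** *Let $1\le r<d$ and $H_N=(\log N-3\log d)_+$. At every noise level,*

$$c^2\sigma^2\varphi(\log N)\ \le\ \mathcal P_r(N)\ \le\ c^2\sigma^2\min\{d-r,\ \varphi(H_N)+de^{-d}\}+(1+|c|)^2\,T.$$

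For $N=1$ we recover the floor $c^2\sigma^2(d-r)+O(1)$ of Kang et al. The left side of (2) is $d/2$ times a binary relative entropy, so Pinsker's inequality gives $\varphi(H)\ge d-r-\sqrt{dH}$. Every ReLU encoder with $U$ hidden units therefore leaves a sampled-noise risk of at least

$$d-r-\sqrt{dU\log2},$$

regardless of its depth, its weights, and the decoder.

## 4 Conclusion

Our results concern representable networks at one noise level. The networks constructed for Theorem 1 can be very large, need not act patch by patch, and may not be found by training. We do not know whether the order $r^{-1/2}$ in $\kappa-1$ is necessary, and we have not determined the floor when amplification and the number of pieces are bounded together. Some restriction on $p$ is necessary: Appendix A.2.3 shows that the upper bound in Theorem 1 fails for $p>r+1$ with any finite factor. The same argument applies to worst-case Lipschitz constants, whose exact floor we do not determine.

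## A Proofs

The measure $\mu$ has a smooth positive density. We call a map *PA* if it is continuous and is affine on each of finitely many convex polyhedra covering its domain. Its *cells* are finitely many disjoint open convex polyhedra, covering almost every point, on which it is affine. We use the following standard facts.

- PA maps between Euclidean spaces are exactly the maps computed by finite ReLU networks (Arora et al., 2018, Theorem 2.1). They are closed under sums, minima, maxima, and composition.
- A set defined from finitely many linear inequalities by Boolean operations and quantifiers is a Boolean combination of half-spaces, by Fourier–Motzkin elimination. A continuous map with such a graph is PA.
- Two locally Lipschitz maps have the same derivative almost everywhere on the set where they agree.
- If $h$ is locally Lipschitz and $\mathbb E|\nabla h(\varepsilon)|<\infty$, then $\mathbb E[\varepsilon_jh(\varepsilon)]=\mathbb E\,\partial_jh(\varepsilon)$. This is Stein's identity.

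### A.1 Nonlinear bottlenecks

Throughout this subsection, set $k=r-\lfloor p\rfloor-1$. Since $r>2p$,

$$k+1-p\ge r-2p>0,\qquad r-k>p. \tag{3}$$

We first reduce the Jacobian rank to $k$. The other $r-k$ coordinates will make decoding stable.

#### A.1.1 Reducing the rank of the Jacobian

A *finite laminate from $M$* is the terminal value of a matrix-valued martingale on a finite binary tree, starting at $M$, in which the two children of each node differ by a matrix of rank at most one. Define $\omega(M)=\kappa\|M\|_{[r]}$, except that $\omega(aI)=|a|d/(r-2p)$ for $a\in\mathbb R$. In all cases $\omega(M)\le\kappa\|M\|_{[r]}$.

**Lemma 1 (Low-rank laminates with nearly optimal norm).** *For every $M\in\mathbb R^{d\times d}$ and $\eta>0$, there is a finite laminate $\widehat M$ from $M$ such that*

$$\mathbb E\|\widehat M\|^p\le\omega(M)^p+\eta,\qquad\mathbb E\big[\|\widehat M\|^p\,\mathbf 1\{\operatorname{rank}\widehat M>k\}\big]\le\eta .$$

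*Proof.* We may assume $M\ne0$. Take a singular value decomposition $M=\sum_is_iu_iv_i^\top$ and a number $\lambda\ge\|M\|$. Independently for each $i$, replace $s_i$ by $\lambda$ with probability $s_i/\lambda$, and by zero otherwise. Let $n$ be the number of surviving terms.

Next fix $\gamma>1$ and an integer $j_0$. While more than $k$ terms survive, and for at most $j_0$ rounds, independently multiply each surviving term by $\gamma$ with probability $1/\gamma$ and delete it otherwise. Each update of a single term preserves the mean and has rank one. The result $\widehat M$ is therefore a finite laminate.

If $n\le k$, then $\|\widehat M\|\le\lambda$ and the rank is at most $k$. Suppose that $n>k$. Give the $n$ terms independent uniform labels in $[0,1]$, and let a term survive $j$ rounds when its label is at most $\gamma^{-j}$. Let $\beta$ be the $(k+1)$-th smallest label. Round $j+1$ is played only if $\beta\le\gamma^{-j}$, so

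$$\|\widehat M\|\le\gamma\lambda/\beta,\qquad\operatorname{rank}\widehat M>k\ \Longrightarrow\ \beta\le\gamma^{-j_0}. \tag{4}$$

Given $n$, the law of $\beta$ is $\mathrm{Beta}(k+1,n-k)$. Bernoulli's inequality and (3) give

$$\mathbb E[\beta^{-p}\mid n]=\prod_{j=k+1}^n\frac j{j-p}\le\prod_{j=k+1}^n\Big(\frac{j+1-p}{j-p}\Big)^p=\Big(\frac{n+1-p}{k+1-p}\Big)^p\le\Big(\frac n{r-2p}\Big)^p .$$

For any fixed $\gamma$, the second claim now follows from (4) by taking $j_0$ large. Moreover, for every $j_0$,

$$\big(\mathbb E\|\widehat M\|^p\big)^{1/p}\le\frac{\gamma\lambda}{r-2p}\big(\mathbb E\max\{n,r\}^p\big)^{1/p}. \tag{5}$$

If $M=aI$, choose $\lambda=|a|$. Then $n=d$, and the right side of (5) is $\gamma\,\omega(M)$.

Otherwise choose $\lambda=\|M\|_{[r]}$, so that $\mathbb En=\|M\|_*/\lambda\le r$. Put $W=n-\mathbb En$ and $t=\sqrt{p/r}\le1$. Since $n$ is a sum of independent Bernoulli variables,

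$$\mathbb Ee^{tW}\le e^{r(e^t-1-t)}\le e^{rt^2}=e^p .$$

The inequality $x_+^p\le(p/(et))^pe^{tx}$ gives $\mathbb EW_+^p\le(pr)^{p/2}$. Because $\max\{n,r\}\le r+W_+$, the right side of (5) is at most $\gamma\,\omega(M)$. Taking $\gamma$ close to one completes the proof. ∎

The next lemma is a standard fact about laminates; see Müller and Šverák (2003). We prove the version with finitely many pieces that we need.

**Lemma 2 (Realizing laminates).** *Let $g:\mathbb R^d\to\mathbb R^d$ be compactly supported and PA. On each cell $O$, choose a finite laminate $\widehat M_O$ from the Jacobian of $g$, taking $\widehat M_O=0$ if that Jacobian is zero. There are compactly supported PA maps $q_i\to g$ uniformly, with uniformly bounded Jacobians, such that the law of $\nabla q_i(Y)$ converges in total variation to $\sum_O\mu(O)\operatorname{Law}(\widehat M_O)$.*

*Proof.* Cells with nonzero Jacobian are bounded. Consider a bounded cell $O$ with Jacobian $M$ and one splitting

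$$M=\alpha M'+(1-\alpha)M'',\qquad M'-M''=uv^\top\ne0 .$$

Let $h\ge0$ be the one-periodic function with $h(0)=0$, slope $1-\alpha$ on $(0,\alpha)$, and slope $-\alpha$ on $(\alpha,1)$. Add to the current map

$$u\,\min\{\tau h(v^\top y/\tau),\ \operatorname{dist}(y,O^c)\}.$$

This perturbation is PA, vanishes outside $O$, and has size at most $\tau|u|$. At points of $O$ farther than $\tau$ from its boundary, the new Jacobian is almost everywhere $M'$ or $M''$. By the Riemann–Lebesgue lemma, the corresponding sets have $\mu$-measures tending to $\alpha\mu(O)$ and $(1-\alpha)\mu(O)$ as $\tau\to0$. The rest of $O$ has measure tending to zero, and the Jacobian there has norm at most $\|M\|+|u|(1+|v|)$.

Leave this remainder unchanged, and repeat the construction in the cells assigned to the two children. Induction on the depth of the finite tree proves the lemma. ∎

#### A.1.2 Factoring through the bottleneck

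Lemmas 1 and 2 leave a small set on which the rank exceeds $k$. They also provide no encoder or decoder. The next lemma resolves both issues. It is essential that its constant does not depend on the map or on its number of cells.

**Lemma 3 (Factoring a map of mostly low rank).** *There is a constant $C_0=C_0(d,r,p)$ with the following property. Let $q:\mathbb R^d\to\mathbb R^d$ be compactly supported and PA, and put*

$$b(q)=\mathbb E\big[\|\nabla q(Y)\|^p\,\mathbf 1\{\operatorname{rank}\nabla q(Y)>k\}\big].$$

*For every $\eta>0$, some ReLU bottleneck network $F$ of width $r$ satisfies*

$$\mathbb E|F(Y)-q(Y)|^2\le4\eta,\qquad G_p(F)^p\le G_p(q)^p+C_0\big(b(q)+\eta\big).$$

*Proof.* We will represent $q(y)$ approximately by a probability vector with at most $k+1$ nonzero entries, and then compress that vector with a random matrix. Constants denoted by $C$ depend only on $d,r,p$.

**Step 1: local barycentric coordinates.** Let $O_1,O_2,\dots$ be the cells on which $\nabla q$ has rank at most $k$. Choose compact polytopes $K_j\subset O_j$ whose union $K$ satisfies

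$$\int_{K^c}\|\nabla q\|^p\,d\mu\le b(q)+\eta. \tag{6}$$

Choose PA functions $\chi_j$ with values in $[0,1]$, equal to one on $K_j$ and zero outside $O_j$. Put $\chi_0=1-\sum_{j\ge1}\chi_j$, and let $\Lambda>0$ be a common Lipschitz constant of these functions. Fix $\delta>0$ with $d\delta^2\le\eta$ and $(\delta\Lambda)^p\le\eta$.

Let $\mathcal T_0$ be the standard Freudenthal triangulation of the cubic grid of side $\delta$. For $j\ge1$, the set $q(O_j)$ lies in an affine $k$-plane. Let $\mathcal T_j$ be the image of $\mathcal T_0$ under a rigid motion that sends a coordinate $k$-plane onto that plane.

Write $\phi_{j,a}$ for the hat function of the vertex $a$ of $\mathcal T_j$. It is nonnegative, is $(C/\delta)$-Lipschitz, and is supported within distance $\sqrt d\,\delta$ of $a$. For each $j$,

$$\sum_a\phi_{j,a}(x)=1,\qquad\sum_a\phi_{j,a}(x)\,a=x .$$

At most $d+1$ hat functions of $\mathcal T_j$ are nonzero at any $x$, and at most $k+1$ are nonzero if $j\ge1$ and $x\in q(O_j)$.

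Let $V$ be a finite set of at least $k+2$ pairs $v=(j,a)$ containing all those for which $\phi_{j,a}\circ q\not\equiv0$. Write $a_v$ for the vertex in $v$. Define $w:\mathbb R^d\to\mathbb R^V$ and the linear map $\Psi:\mathbb R^V\to\mathbb R^d$ by

$$w_{(j,a)}(y)=\min\{\chi_j(y),\ \phi_{j,a}(q(y))\},\qquad\Psi x=\sum_vx_va_v .$$

At most two of the $\chi_j$ are nonzero at any point. Hence $w(y)$ has at most $2(d+1)$ nonzero entries, and its largest entry is at least $1/(d+1)$. If $w_v(y)>0$, then $|a_v-q(y)|\le\sqrt d\,\delta$. On $K$, the vector $w$ is a probability vector with at most $k+1$ nonzero entries, and $\Psi w=q$.

Write $|\cdot|_1$ for the $\ell^1$ norm and $|\nabla w|_1=\sum_v|\nabla w_v|$. Since $\nabla w_v=0$ almost everywhere on $\{w_v=0\}$,

$$|\nabla w|_1\le C\big(\|\nabla q\|/\delta+\Lambda\big)\quad\text{almost everywhere.}$$

**Step 2: random thresholding.** Let $\xi_v$, $v\in V$, be independent and uniform on $[1,2]$. Let $\theta(y)$ be the $(k+2)$-th largest of the numbers $\xi_vw_v(y)$, and set

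$$z_v=(w_v-\theta/\xi_v)_+ .$$

The map $z$ is PA and has at most $k+1$ nonzero entries at every point. It satisfies $0\le z\le w$, with equality $z=w$ on $K$. Since $|\nabla\theta|\le2|\nabla w|_1$, sparsity gives $|\nabla z|_1\le C|\nabla w|_1$.

We claim that, for every fixed $y$,

$$\mathbb P_\xi\big(|z(y)|_1\le t\big)\le Ct^{k+1}. \tag{7}$$

It suffices to consider $t\le1/(4(d+1))$. If $|z|_1\le t$, then $\max_v\xi_vw_v-\theta\le2t$, and so $\theta\ge1/(2(d+1))$. Thus there are $k+2$ indices with $w_v\ge1/(4(d+1))$ whose values $\xi_vw_v$ lie within $2t$ of each other. For a fixed set of such indices, these values are independent and have densities at most $4(d+1)$. Conditioning on one of them bounds the probability by $Ct^{k+1}$. There are at most $4^{d+1}$ possible index sets, which proves (7).

Since $p<k+1$, it follows that $\mathbb E_\xi|z(y)|_1^{-p}\le C$.

**Step 3: piecewise affine normalization.** Fix an order on $V$ and an integer $m\ge1$. List the entries of $z$, then those of $2z$, and so on through $2^{m-1}z$. Let $S_\ell$ be the partial sums of this list, with $S_0=0$. Assign the mass

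$$\min\{1,S_\ell\}-\min\{1,S_{\ell-1}\}$$

to the index $v$ of the $\ell$-th entry, and let $u_v$ be the total mass assigned to $v$.

The map $u$ is PA and nonnegative, and $u_v=0$ whenever $z_v=0$. Also $u=z$ if $|z|_1=1$, and $|u|_1=\min\{1,(2^m-1)|z|_1\}$.

On each cell of a sufficiently fine decomposition, an initial segment of the list contributes its entries in full. At most one further entry contributes one minus their sum, and the remaining entries contribute zero. The block $2^iz$ can contribute only if $(2^i-1)|z|_1\le1$. Summing over these blocks gives

$$|\nabla u|_1\le4\big(1+|z|_1^{-1}\big)|\nabla z|_1\le\Gamma,\qquad\Gamma:=C\big(1+|z|_1^{-1}\big)\big(\|\nabla q\|/\delta+\Lambda\big).$$

The function $\Gamma$ does not depend on $m$, and Step 2 gives

$$\mathbb E_\xi\Gamma^p\le C\big(\|\nabla q\|/\delta+\Lambda\big)^p. \tag{8}$$

Let $\Sigma\subset\mathbb R^V$ be the set of probability vectors with at most $k+1$ nonzero entries. Then $u\in\Sigma$ exactly when $(2^m-1)|z|_1\ge1$. Almost everywhere on that set, $\sum_v\nabla u_v=0$, so

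$$\nabla(\Psi u)=\sum_{v:\,u_v>0}(a_v-q)\,\nabla u_v^\top .$$

Consequently,

$$|\Psi u-q|\le\sqrt d\,\delta\quad\text{and}\quad\|\nabla(\Psi u)\|\le\sqrt d\,\delta\,\Gamma\quad\text{a.e. on }\{u\in\Sigma\},\qquad\Psi u=q\ \text{ on }K. \tag{9}$$

**Step 4: compression and decoding.** From now on, $C'$ may depend on all choices in Step 1. It does not depend on $\xi$, on $m$, or on the quantities $s$ and $B$ introduced next.

Independently of $\xi$, let $B$ be an $r\times|V|$ standard Gaussian matrix conditioned on its norm being at most its median. Then $\|B\|\le C'$, and the conditioning at most doubles any probability. For $0<s<1$, define the compact set

$$\Sigma_s=\{x\in\Sigma:\ |B(x-x')|_1\ge s|x-x'|_1\text{ for all }x'\in\Sigma\}.$$

For each fixed $x\in\Sigma$,

$$\mathbb P_B(x\notin\Sigma_s)\le C's^{r-k}. \tag{10}$$

To prove this, fix a set of $k+1$ indices containing the support of $x'$. The difference $x-x'$ lies in the span of the $k+1$ vectors $x-e_v$ over those indices. Enlarge this span, if necessary, to dimension $k+1$. In an orthonormal basis, the unconditioned $B$ acts on it as an $r\times(k+1)$ standard Gaussian matrix. A violation of the defining inequality makes its least singular value at most $s\sqrt{|V|}$. Some column is then within distance $C's$ of the span of the other $k$. That distance is the norm of a standard Gaussian vector in dimension $r-k$, so the event has probability at most $C's^{r-k}$. A union bound over columns and index sets proves (10).

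Let $R=\max_v|a_v|$. Define the encoder and the coordinates of the decoder by

$$A(y)=Bu(y),\qquad f_i(\zeta)=\min\Big\{R,\ \min_{x\in\Sigma_s}\Big[(\Psi x)_i+\frac Rs|\zeta-Bx|_1\Big]\Big\},$$

where an empty minimum is $+\infty$. The decoder is bounded and $(C'/s)$-Lipschitz. Its graph is definable by linear inequalities and quantifiers, so it is PA. For $x,x'\in\Sigma_s$,

$$|(\Psi x)_i-(\Psi x')_i|\le R|x-x'|_1\le\frac Rs|Bx-Bx'|_1 .$$

Hence $f(Bx)=\Psi x$ for $x\in\Sigma_s$.

Thus $F=f\circ A$ is a ReLU bottleneck network of width $r$, and $F=\Psi u$ outside the set $\mathcal E=\{y:u(y)\notin\Sigma_s\}$. On $\mathcal E$ we use the bounds $|F-q|\le C'$ and $\|\nabla F\|\le C'\Gamma/s$.

**Step 5: choosing the parameters.** Consider the nonnegative random variables

$$Z_1=\int_{K^c}(\sqrt d\,\delta\,\Gamma)^p\,d\mu,\qquad Z_2=\int_{\mathcal E}\big(\|\nabla F\|^p+|F-q|^2\big)\,d\mu .$$

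By (6), (8), and the choice of $\delta$, we have $\mathbb EZ_1\le C(b(q)+\eta)$. Conditioning on $\xi$ and applying (10) and (8) gives

$$\mathbb EZ_2\le C's^{r-k-p}+C's^{-p}\,\mathbb E_\xi\int(1+\Gamma^p)\,\mathbf 1\{(2^m-1)|z|_1<1\}\,d\mu .$$

By (3), a small $s$ makes the first term at most $\eta/2$. For this $s$, a large $m$ makes the second term at most $\eta/2$, by (7), (8), and dominated convergence.

Markov's inequality now gives a realization of $(\xi,B)$ with $Z_1\le3C(b(q)+\eta)$ and $Z_2\le3\eta$. For that realization, (9) gives

$$\mathbb E|F(Y)-q(Y)|^2\le d\delta^2+Z_2\le4\eta,\qquad G_p(F)^p\le G_p(q)^p+Z_1+Z_2 .$$

This proves the lemma. ∎

#### A.1.3 Approximating a general map

**Lemma 4 (Approximation through a bottleneck).** *Let $g:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz, with $g\in L^2(\mu)$ and $G_p(g)<\infty$. There are ReLU bottleneck networks $F_i$ of width $r$ such that*

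$$F_i\to g\text{ in }L^2(\mu),\qquad\limsup_iG_p(F_i)\le\kappa\,G_{p,r}(g).$$

*If $\nabla g\equiv aI$, the last bound can be replaced by $|a|d/(r-2p)$.*

*Proof.* First suppose that $g$ is compactly supported and PA. Apply Lemma 1 on each cell and then Lemma 2. For any $\eta>0$, this gives a compactly supported PA map $q$ with

$$\sup|q-g|\le\eta,\qquad G_p(q)^p\le\mathbb E\,\omega(\nabla g(Y))^p+2\eta,\qquad b(q)\le2\eta .$$

Apply Lemma 3 and let $\eta\to0$. Since $C_0$ does not depend on $q$, we obtain networks $F_i\to g$ in $L^2(\mu)$ with

$$\limsup_iG_p(F_i)^p\le\mathbb E\,\omega(\nabla g(Y))^p. \tag{11}$$

For general $g$, there are compactly supported PA maps $g_j$ with $g_j\to g$ in $L^2(\mu)$ and $\nabla g_j\to\nabla g$ in $L^p(\mu)$. To construct them, first project the values of $g$ onto a large ball. Then multiply by a cutoff that equals one on a large ball and has small gradient. Finally, convolve with a narrow symmetric mollifier and interpolate on a fine Freudenthal triangulation. Each of these successive approximations converges in both norms by dominated convergence.

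Applying (11) to $g_j$, using $\omega\le\kappa\|\cdot\|_{[r]}$, and passing to a diagonal sequence proves the first claim.

If $\nabla g\equiv aI$, the maps $g_j$ can be chosen to equal $g$ on balls that exhaust $\mathbb R^d$. The variables $\omega(\nabla g_j(Y))^p$ are uniformly integrable, because they are bounded by a constant times $\|\nabla g_j(Y)\|^p$. Their means therefore tend to $\omega(aI)^p$, which proves the second claim. ∎

#### A.1.4 Proof of Theorem 1

*Proof.* Let $F=f\circ A$ be a bottleneck network. At almost every point, both $F$ and $A$ are differentiable. Since $f$ is locally Lipschitz, $\ker\nabla A\subset\ker\nabla F$ at these points. Thus $\operatorname{rank}\nabla F\le r$ almost everywhere, and $G_{p,r}(F)=G_p(F)$. This proves the lower bound.

For the upper bound, take $g$ with finite risk and $G_{p,r}(g)\le L/\kappa$. Lemma 4 gives $F_i\to g$ in $L^2(\mu)$ with $\limsup G_p(F_i)\le L$. Multiply the decoder of $F_i$ by $L/\max\{L,G_p(F_i)\}$, a factor that tends to one. The resulting networks have amplification at most $L$, and their risks converge to $\mathcal L(g)$ by (1). Taking the infimum over $g$ completes the proof. ∎

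#### A.1.5 Proof of Corollary 2

*Proof.* Let $F$ be admissible with finite risk. Stein's identity, applied conditionally on $X$, gives

$$\mathbb E\langle\varepsilon,\ cY+F(Y)-X\rangle=\sigma\big(cd+\mathbb E\operatorname{tr}\nabla F(Y)\big).$$

The rank bound gives $|\mathbb E\operatorname{tr}\nabla F(Y)|\le rL$. The lower bound follows by Cauchy–Schwarz.

For the upper bound, take

$$a=\operatorname{sign}(c)\min\{|c|,\ L(r-2p)/d\},\qquad g(y)=-ay+(1-c+a)\,\mathbb EX .$$

Then $\mathcal L(g)=(c-a)^2\sigma^2d+(1-c+a)^2T$, and $|c-a|=(|c|-L(r-2p)/d)_+\le|c|$. The last statement of Lemma 4, with the rescaling used for Theorem 1, gives $\mathcal R_r(L)\le\mathcal L(g)$. ∎

### A.2 Amplification and the Bayes risk

#### A.2.1 Proof of Corollary 3

*Proof.* Since $G_{p,r}(g^*)=L_c$, the claim for $L\ge\kappa L_c$ follows from Theorem 1.

Conversely, suppose that $\mathcal R_r(L)=\mathcal L^*$. By (1), there are $F_i\to g^*$ in $L^2(\mu)$ with $G_{p,r}(F_i)\le L$. For every smooth compactly supported matrix field $\Theta$, integration by parts against the density of $\mu$ gives

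$$\int\langle\Theta,\nabla F_i\rangle\,d\mu\longrightarrow\int\langle\Theta,\nabla g^*\rangle\,d\mu .$$

By duality, $G_{p,r}$ is the supremum of these pairings over such fields in the dual unit ball. Hence $L_c\le\liminf_iG_{p,r}(F_i)\le L$. ∎

#### A.2.2 Proof of Corollary 4

*Proof.* Work in an eigenbasis of $\operatorname{Cov}(X)$. The map $g^*$ is affine, with diagonal Jacobian entries $t_j=\lambda_j/(\lambda_j+\sigma^2)-c$.

Let $g$ have finite risk and $G_{p,r}(g)\le L$, and put $M=\mathbb E\nabla g(Y)$. Jensen's inequality gives $\|M\|_{[r]}\le L$. The numbers $x_j=|M_{jj}|$ therefore satisfy $x_j\le L$ and $\sum_jx_j\le\|M\|_*\le Lr$. Stein's identity for the Gaussian vector $Y$ gives

$$\mathbb E\big[(Y_j-\mathbb EY_j)(g_j-g_j^*)(Y)\big]=(\lambda_j+\sigma^2)(M_{jj}-t_j).$$

By Cauchy–Schwarz, $\mathbb E(g_j-g_j^*)(Y)^2\ge(\lambda_j+\sigma^2)(b_j-x_j)^2$. Summing over $j$ proves one inequality.

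For the other, take any feasible $x$. The affine map with mean $\mathbb Eg^*(Y)$ and diagonal Jacobian entries $\pm x_j$, with signs matching those of $t_j$, is admissible and attains the stated objective. ∎

#### A.2.3 Necessity of a restriction on $p$

Suppose that $p>r+1$ and that $J(Y)-cI$ has rank greater than $r$ with positive probability. This rank condition holds, for example, for noise prediction with Gaussian data. We show that $\mathcal R_r(L)>\mathcal L^*$ for every finite $L$, although $\mathcal C_r(L)=\mathcal L^*$ for $L\ge L_c$.

Otherwise there are bottleneck networks $F_i\to g^*$ in $L^2(\mu)$ with $G_p(F_i)\le L$. By Poincaré's inequality, they converge weakly in $W^{1,p}$ on every ball. Under such convergence, Jacobian minors of order less than $p$ converge in distributions (Dacorogna, 2008, Chapter 8). All minors of order $r+1$ vanish for $\nabla F_i$, so they vanish for $\nabla g^*$. This contradicts the rank condition.

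### A.3 Encoders with finitely many pieces

#### A.3.1 Proof of Theorem 5

*Proof.* **Lower bound.** Let $P_s$ be a rank-$r$ orthogonal projector whose range contains the row space of $A_s$. Put $Q_s=I-P_s$ and $S=S(Y)$. The denoising error equals $c\sigma\varepsilon$ plus a function of $(X,S,P_S\varepsilon)$. The risk is therefore at least $c^2\sigma^2\Delta$, where

$$\Delta=\mathbb E\big|Q_S\varepsilon-h_{X,S}(P_S\varepsilon)\big|^2,\qquad h_{X,S}(P_S\varepsilon)=\mathbb E[Q_S\varepsilon\mid X,S,P_S\varepsilon].$$

We take $h_{x,s}$ to have values in the range of $Q_s$. Comparison with the zero predictor gives $\mathbb E|P_S\varepsilon|^2\le d-\Delta$.

Fix $H>\log N$, and put

$$\varphi=\varphi(H),\qquad\alpha=\frac{d-\varphi}r>1,\qquad\beta=\frac\varphi{d-r}<1 .$$

Define a probability density $\psi_{x,s}$ on $\mathbb R^d$ as follows. The component in the range of $P_s$ is Gaussian with mean zero and covariance $\alpha I$. Given its value $\zeta$, the component in the range of $Q_s$ is Gaussian with mean $h_{x,s}(\zeta)$ and covariance $\beta I$.

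Let $\psi_0$ be the standard Gaussian density. Independence of $X$ and $\varepsilon$ gives

$$\mathbb E\frac{\psi_{X,S}(\varepsilon)}{\psi_0(\varepsilon)}\le\sum_{s=1}^N\mathbb E\frac{\psi_{X,s}(\varepsilon)}{\psi_0(\varepsilon)}=N .$$

By Jensen's inequality,

$$-\frac r2\log\alpha-\frac{d-r}2\log\beta+\frac d2-\frac{d-\Delta}{2\alpha}-\frac\Delta{2\beta}\le\log N .$$

The first two terms sum to $H$ by (2). Hence $d<(d-\Delta)/\alpha+\Delta/\beta$. The right side increases with $\Delta$ and equals $d$ at $\Delta=\varphi$, so $\Delta>\varphi(H)$. Letting $H\downarrow\log N$ proves the lower bound.

**Upper bound.** Put $W=(Y-\mathbb EX)/\sigma$. Draw independent uniformly distributed rank-$r$ projectors $P_1,\dots,P_N$, and let $S$ maximize $|P_sW|$. Consider the branch

$$F(Y)=(1-c)\,\mathbb EX-c\sigma P_SW .$$

Its denoising error is $c\sigma(I-P_S)W-(X-\mathbb EX)$.

Let $a=r/2$ and $b=(d-r)/2$. Given $W\ne0$, the ratios $Z_s=|(I-P_s)W|^2/|W|^2$ are independent with law $\mathrm{Beta}(b,a)$. Put $\bar z=\mathbb E\min_sZ_s$, so that $d\bar z\le d-r$. By rotational invariance, averaging over the projectors sends $(I-P_S)W$ to $\bar zW$ and its squared norm to $\bar z|W|^2$. The average risk is therefore

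$$c^2\bar z(\sigma^2d+T)-2c\bar zT+T\ \le\ c^2\sigma^2d\bar z+(1+|c|)^2T. \tag{12}$$

Fix projectors whose risk is at most this average.

This risk can be approached with $N$ pieces and $r$ coordinates. Write $P_s=U_sU_s^\top$, where $U_s$ has $r$ orthonormal columns, and encode $\zeta=U_S^\top W+tSe_1$. The decoder chooses the $s$ for which $tse_1$ is closest to $\zeta$, and uses $U_s(\zeta-tse_1)$ in place of $P_SW$. This vector always has norm at most $|W|$, and it equals $P_SW$ when $|W|<t/2$. Dominated convergence as $t\to\infty$ shows that $\mathcal P_r(N)$ is at most the right side of (12).

It remains to bound $\bar z$. If $H_N=0$, the bound $d\bar z\le d-r$ suffices. Otherwise put $x=\varphi(H_N)/d$, and let $\mathrm B$ denote the beta function. By (2),

$$x^b(1-x)^a=e^{-H_N}\max_{0\le t\le1}t^b(1-t)^a\ge e^{-H_N}\,\mathrm B(a+1,b+1).$$

Since $(1-t)^{a-1}\ge(1-x)^a$ for $0\le t\le x$,

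$$\mathbb P(Z_1\le x)\ge\frac{x^b(1-x)^a}{b\,\mathrm B(a,b)}\ge e^{-H_N}\frac{2r}{d(d+2)}\ge\frac{e^{-H_N}}{d^2}=\frac dN .$$

Thus $\mathbb P(\min_sZ_s>x)\le e^{-d}$, and $d\bar z\le\varphi(H_N)+de^{-d}$. Substitution in (12) completes the proof. ∎

## B Related literature

**Linear bottlenecks and prediction targets.** The model, the noise-transmission viewpoint, and the floor $c^2\sigma^2(d-r)$ are due to Kang et al. (2026). Kim (2026, Theorem 4 and Remark 2) also proves a floor after linear compression. Zheng et al. (2025) obtain one from a linear restriction on the output. Each argument uses a fixed subspace. Theorems 1 and 5 allow the retained subspace to depend on the input.

**Jacobian bounds.** The closest nonlinear result is that of Endo and Kobayashi (2027). In our notation, their Proposition 2 and Corollary 4 give noise prediction an excess risk of at least $\sigma^2(\mathcal I-Lr)_+^2/\mathcal I$, where $\mathcal I=d-\mathcal L^*/\sigma^2$. The lower bound in Corollary 2 is their argument with a general skip. Our additions are the matching construction and the characterization for arbitrary data, noise levels, and skips. The nuclear norm as a convex substitute for rank is classical (Fazel, 2002). Scarvelis and Solomon (2024) relate a Jacobian nuclear-norm penalty to Frobenius penalties on the two factors of a composition. Theorem 1 instead concerns a hard width constraint and the amplification of the composite map.

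**Laminates and analog compression.** Lemma 1 uses a staircase laminate. Such constructions appear in Conti et al. (2005) and Kleiner et al. (2024), and Faraco et al. (2016) use them to produce gradients of low rank. The last work produces Sobolev homeomorphisms, which cannot factor continuously through a smaller dimension; a separate argument such as Lemma 3 is therefore needed. Our choice of laminate combines unbiased sampling of singular values (Wang et al., 2018) with the order statistic of priority sampling (Duffield et al., 2007). In Lemma 3, the random thresholding adapts the averaging idea of Federer and Fleming (1960), and the random projection follows almost lossless analog compression (Wu and Verdú, 2010; Barański et al., 2020).

**Approximation by unions of subspaces.** Fletcher et al. (2006) and Akçakaya and Tarokh (2007) bound the error of approximating an isotropic vector by the best of finitely many subspaces. The exponent in (2) and the use of random subspaces belong to that line of work. Theorem 5 shows that the same tradeoff governs denoising with arbitrary selectors, arbitrary measurable decoders, and arbitrary clean data.
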